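\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont,algorithm,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathds{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Convergence of Annealed Sinkhorn:\\ a short proof, without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Sinkhorn approaches optimal transport (OT) by running Sinkhorn's iterations with an inverse temperature $\beta_t$ that changes at each step. For concave schedules, Chizat showed that its accumulation points solve a transport problem determined by the limits of $\beta_t$ and of $\beta_t-\beta_{t-1}$, which is OT itself when these limits are $+\infty$ and $0$. His proof combines a regret bound for online mirror descent with duality and stability results for entropic OT. We give an elementary proof, about one page long, which follows a single quantity: the relative entropy between one fixed solution and the current iterate. Its only outside ingredients are the log-sum inequality and Pinsker's inequality. The argument also gives more: concavity can be dropped, and the whole sequence converges, to the solution of maximal entropy.
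\end{abstract}

\section{Introduction}
Let $p\in\RR^m$ and $q\in\RR^n$ be probability vectors with positive entries, and let $c\in\RR^{m\times n}$ be a cost matrix. Discrete optimal transport (OT) asks for the cheapest coupling of $p$ and $q$:
\begin{align}\label{eq:OT}
\OT(p,q)\coloneqq\min_{\pi\in\Gamma(p,q)}\langle c,\pi\rangle,
&&
\Gamma(p,q)\coloneqq\{\pi\in\RR_+^{m\times n}:\pi\ones=p,\ \pi^\top\ones=q\}.
\end{align}

\paragraph{Sinkhorn's algorithm}
On large instances, it is common to add to~\eqref{eq:OT} an entropy term with weight $1/\beta$ \citep{cuturi2013,peyre2019}. The minimizer is then a diagonal rescaling of the matrix $e^{-\beta c}$, which Sinkhorn's algorithm computes by normalizing rows and columns in turn. Raising the inverse temperature $\beta$ reduces the bias, at the price of more iterations.

\paragraph{Annealed Sinkhorn}
A natural compromise, going back to \citet{kosowsky1991}, is to raise $\beta$ during the run, as in Alg.~\ref{alg:AS}. \citet{sharify2011} proved convergence for some logarithmic schedules, and \citet{schmitzer2019} studied the effect of a single change of temperature. The general result is due to \citet[Thm.~2.1]{chizat2024}, who described the accumulation points for every positive, nondecreasing and concave schedule. His proof, the only one we know of, views the algorithm as online mirror descent. It uses concavity to turn an averaged bound into a bound on the last iterate, and it concludes with the stability of entropic OT. Later works concern modified iterations. \citet{lipinski2026} extend the mirror descent analysis to a variant that carries over the dual potentials instead of the scalings, and \citet{chin2026} derive optimality certificates for a variant with momentum.

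\begin{algorithm}
\caption{Annealed Sinkhorn, as formulated by \citet{chizat2024}}\label{alg:AS}
\begin{enumerate}
\item \textbf{Input}: $p$, $q$, $c$ and a positive schedule $(\beta_t)_{t\geq0}$. Write $K_t=e^{-\beta_tc}$.
\item \textbf{Initialize}: $b_0=\ones$.
\item \textbf{For $t=1,2,\dots$ compute}
\[
a_t=p\oslash(K_{t-1}b_{t-1}),\qquad b_t=q\oslash(K_t^\top a_t),\qquad \pi_t=\diag(a_t)K_t\diag(b_t).
\]
\end{enumerate}
\end{algorithm}

\paragraph{Contributions}
The purpose of this note is to prove Chizat's theorem directly.
\begin{itemize}
\item Sections~\ref{sec:picture} and~\ref{sec:lemmas} contain the convergence proof, which rests on two short computations and treats all regimes together. The resulting Thm.~\ref{thm:main} requires neither concavity nor monotonicity of the schedule, and it identifies the limit of the whole sequence.
\item Section~\ref{sec:necessity} proves the ``only if'' part of the theorem and determines exactly the degenerate instances on which other schedules solve OT as well.
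\end{itemize}
Section~\ref{sec:discussion} compares the argument with earlier ones and gives the origin of its ingredients.

\subsection{Notation}
The product $\odot$, the quotient $\oslash$, $\exp$ and $\log$ are taken entrywise, and $\ones$ is a vector of ones. We write $\Gamma(\ast,q)\coloneqq\{\pi\in\RR_+^{m\times n}:\pi^\top\ones=q\}$, a compact set of probability matrices. For $t\geq1$, the iterate $\pi_t$ has positive entries and lies in $\Gamma(\ast,q)$; its first marginal is $p_t\coloneqq\pi_t\ones$. With $\Vert c\Vert_{\mathrm{osc}}\coloneqq\max_{i,j}c_{ij}-\min_{i,j}c_{ij}$, any two probability matrices satisfy $|\langle c,\pi-\pi'\rangle|\leq\Vert c\Vert_{\mathrm{osc}}$.

For probability vectors or matrices $x,y$ with $y>0$, let $\KL(x|y)\coloneqq\sum_k x_k\log(x_k/y_k)$, where $0\log0=0$. We set $H(\pi)\coloneqq\KL(\pi|\pi^{\mathrm{ref}})$ with $\pi^{\mathrm{ref}}=(mn)^{-1}\ones\ones^\top$. We use two textbook facts,
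\begin{align}\label{eq:facts}
\KL(\pi\ones|\pi'\ones)\leq\KL(\pi|\pi')&&\text{and}&&\Vert x-y\Vert_1^2\leq2\KL(x|y).
\end{align}
The first is the log-sum inequality applied to each row, and the second is Pinsker's inequality \citep[Thm.~2.7.1 and Lem.~11.6.1]{cover2006}.

\section{Convergence of Annealed Sinkhorn}

\subsection{The qualitative picture}\label{sec:picture}
Throughout, we only assume that the positive schedule $(\beta_t)$ and its increments have limits:
\begin{align}\label{eq:schedule}
\beta_t\to\beta_\infty\in{]0,+\infty]}&&\text{and}&&\alpha_t\coloneqq\beta_t-\beta_{t-1}\to\alpha_\infty\in{[0,+\infty[}.
\end{align}
This holds for every positive, nondecreasing and concave schedule. It also holds for staircases such as $\beta_t=(1+10\lfloor t/10\rfloor)^{1/2}$. The limiting problem is
\begin{align}\label{eq:limit}
\min_{\pi\in\Gamma(\ast,q)}F(\pi)&&\text{where}&&F(\pi)\coloneqq\langle c,\pi\rangle+\frac1{\alpha_\infty}\KL(\pi\ones|p)+\frac1{\beta_\infty}H(\pi).
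\end{align}
Here $1/\infty=0$, and for $\alpha_\infty=0$ the middle term is $0$ if $\pi\ones=p$ and $+\infty$ otherwise. The function $F$ is convex, lower semicontinuous and finite at $pq^\top$, so its minimizers form a nonempty compact convex set. Let $\pi^*$ be the point of this set where the strictly convex function $H$ is smallest, that is, the \emph{solution of maximal entropy}, and let $p^*\coloneqq\pi^*\ones$.

\begin{theorem}[Convergence of Annealed Sinkhorn]\label{thm:main}
Under~\eqref{eq:schedule}, the iterates $(\pi_t)$ of Alg.~\ref{alg:AS} converge to $\pi^*$. In particular, they have exactly one accumulation point, and it solves~\eqref{eq:limit}. This limit is an optimal transport plan for all data $(p,q,c)$ if and only if $\beta_\infty=+\infty$ and $\alpha_\infty=0$.
\end{theorem}

Since $\alpha_\infty>0$ forces $\beta_\infty=+\infty$, there are three regimes:
\begin{itemize}
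\item for $\beta_\infty<+\infty$ and $\alpha_\infty=0$, problem~\eqref{eq:limit} is entropic OT;
\item for $\beta_\infty=+\infty$ and $\alpha_\infty=0$, it is OT;
\item for $\beta_\infty=+\infty$ and $\alpha_\infty>0$, it is OT with a penalty in place of the first marginal constraint.
\end{itemize}
In all of them, we follow the finite, nonnegative quantity
\[
D_t\coloneqq\KL(\pi^*|\pi_t),\qquad t\geq1.
\]
The idea is that each iteration lowers $D_t$ by the marginal error $\KL(p^*|p_t)$, up to a vanishing perturbation, and that this error cannot be small unless $D_t$ is small. These two facts are the content of the following lemmas, proved in Section~\ref{sec:lemmas}.

\begin{lemma}[One step]\label{lem:step}
For all $t\geq1$,
\[
D_{t+1}\leq D_t-\KL(p^*|p_t)+|\alpha_{t+1}-\alpha_\infty|\,\Vert c\Vert_{\mathrm{osc}}.
\]
\end{lemma}

\begin{lemma}[The marginal determines the limit]\label{lem:marginal}
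If a subsequence of $(\pi_t)$ converges to a matrix $\bar\pi$ with $\bar\pi\ones=p^*$, then $D_t\to0$ along this subsequence.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Fix $\delta>0$. There exists $\eta\in{]0,\delta]}$ such that, for all large $t$,
\[
D_t\geq\delta\quad\Longrightarrow\quad\KL(p^*|p_t)\geq2\eta.
\]
Indeed, otherwise we would have $D_t\geq\delta$ and $\KL(p^*|p_t)\to0$ along a subsequence. By compactness we could assume that $\pi_t$ converges along it, and by Pinsker's inequality the limit would have first marginal $p^*$, contradicting Lem.~\ref{lem:marginal}.

For all large $t$, the last term in Lem.~\ref{lem:step} is at most $\eta$. Considering the cases $D_t\geq\delta$ and $D_t<\delta$, we get
\[
D_{t+1}\leq\max\{D_t-\eta,\,2\delta\}.
\]
So $D_t$ enters $[0,2\delta]$ after finitely many steps and stays there. As $\delta$ is arbitrary, $D_t\to0$, and $\pi_t\to\pi^*$ by Pinsker's inequality.

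If $\beta_\infty=+\infty$ and $\alpha_\infty=0$, then~\eqref{eq:limit} is~\eqref{eq:OT}, so $\pi^*$ is an optimal transport plan. The converse concerns only problem~\eqref{eq:limit} and is checked in Section~\ref{sec:necessity}.
\end{proof}

\subsection{Two cancellations}\label{sec:lemmas}
Both lemmas come from the same remark: a scaling vector drops out when we compare two plans that share the corresponding marginal.

\begin{proof}[Proof of Lem.~\ref{lem:step}]
Let $G_\alpha(\pi)\coloneqq\alpha\langle c,\pi\rangle+\KL(\pi\ones|p)$. Then $\pi^*$ minimizes $G_{\alpha_\infty}$ over $\Gamma(\ast,q)$: if $\alpha_\infty>0$ then $G_{\alpha_\infty}=\alpha_\infty F$, and if $\alpha_\infty=0$ then $G_0(\pi^*)=0$.

Since $p_t=a_t\odot(K_tb_t)$, we have $a_{t+1}\oslash a_t=p\oslash p_t$, and therefore
\[
M\coloneqq\log(\pi_{t+1}\oslash\pi_t)+\alpha_{t+1}c+\log(p_t\oslash p)\ones^\top=\ones\log(b_{t+1}\oslash b_t)^\top.
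\]
The first expression of $M$ gives
\begin{align*}
\langle M,\pi^*\rangle&=G_{\alpha_{t+1}}(\pi^*)+D_t-D_{t+1}-\KL(p^*|p_t),\\
\langle M,\pi_{t+1}\rangle&=G_{\alpha_{t+1}}(\pi_{t+1})+\KL(\pi_{t+1}|\pi_t)-\KL(p_{t+1}|p_t)\;\geq\;G_{\alpha_{t+1}}(\pi_{t+1}),
\end{align*}
where we used~\eqref{eq:facts}. The second expression shows that $\langle M,\pi^*\rangle=\langle M,\pi_{t+1}\rangle$, because both plans have second marginal $q$. Hence
\begin{align*}
D_{t+1}-D_t+\KL(p^*|p_t)&\leq G_{\alpha_{t+1}}(\pi^*)-G_{\alpha_{t+1}}(\pi_{t+1})\\
&=\big\{G_{\alpha_\infty}(\pi^*)-G_{\alpha_\infty}(\pi_{t+1})\big\}+(\alpha_{t+1}-\alpha_\infty)\langle c,\pi^*-\pi_{t+1}\rangle.
\end{align*}
The term in braces is nonpositive, and the last one is at most $|\alpha_{t+1}-\alpha_\infty|\,\Vert c\Vert_{\mathrm{osc}}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:marginal}]
Let $A\coloneqq\langle c,\pi^*-\bar\pi\rangle$ and $B\coloneqq H(\pi^*)-H(\bar\pi)$. The plans $\pi^*$ and $\bar\pi$ share both marginals, and $\log\pi_t=\log(a_t)\ones^\top+\ones\log(b_t)^\top-\beta_tc$. Therefore
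\begin{align}\label{eq:identity}
D_t-\KL(\bar\pi|\pi_t)=B-\langle\log\pi_t,\pi^*-\bar\pi\rangle=\beta_tA+B.
\end{align}
Along the subsequence, $\KL(\bar\pi|\pi_t)\to0$ term by term. Since $D_t\geq0$, it suffices to show that $\lim_t(\beta_tA+B)\leq0$. The middle term of $F$ has the same finite value at $\pi^*$ and $\bar\pi$, so $F(\pi^*)\leq F(\bar\pi)$ reads $A+B/\beta_\infty\leq0$. This settles the case $\beta_\infty<+\infty$. If $\beta_\infty=+\infty$, either $A<0$ and the limit is $-\infty$, or $A=0$. In the latter case $\bar\pi$ also minimizes $F$, so $B\leq0$ by the choice of $\pi^*$.
\end{proof}

\subsection{Necessity of the conditions on the schedule}\label{sec:necessity}
The words ``for all data'' in Thm.~\ref{thm:main} are implicit in \citet{chizat2024}. Some such proviso is needed, since every schedule solves OT when $c=0$. For a fixed instance, the exceptions are as follows.

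\begin{proposition}[Degenerate instances]\label{prop:necessity}
\leavevmode
\begin{enumerate}
\item[(i)] If $\beta_\infty<+\infty$, then $\pi^*$ solves~\eqref{eq:OT} if and only if all plans in $\Gamma(p,q)$ have the same cost.
\item[(ii)] If $\alpha_\infty>0$, then $\pi^*$ solves~\eqref{eq:OT} if and only if $\OT(p,q)=\min_{\pi\in\Gamma(\ast,q)}\langle c,\pi\rangle$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Here $\pi^*\in\Gamma(p,q)$, which gives the ``if'' part. All entries of $\pi^*$ are positive, as otherwise $F$ would have slope $-\infty$ at $\pi^*$ in the direction $pq^\top-\pi^*$. So $\pi^*$ lies in the relative interior of $\Gamma(p,q)$, and a linear function that is minimal at such a point is constant on $\Gamma(p,q)$.

(ii) Suppose that $\pi^*$ solves~\eqref{eq:OT}, and let $\pi\in\Gamma(\ast,q)$. Since $p^*=p$, the penalty at $\pi^*+s(\pi-\pi^*)$ is $O(s^2)$ as $s\downarrow0$. Minimality of $F(\pi^*)$ thus gives $\langle c,\pi-\pi^*\rangle\geq0$, which proves the equality. Conversely, if the equality holds, an optimal transport plan minimizes both the cost and the penalty over $\Gamma(\ast,q)$. Then so does $\pi^*$, which minimizes their sum.
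\end{proof}

Take $p=q=(\frac12,\frac12)$ and $c=\left(\begin{smallmatrix}0&0\\1&2\end{smallmatrix}\right)$. The cost ranges over $[\frac12,1]$ on $\Gamma(p,q)$, and its minimum on $\Gamma(\ast,q)$ is $0$. Neither exception applies, so $\pi^*$ solves~\eqref{eq:OT} only if $\beta_\infty=+\infty$ and $\alpha_\infty=0$. This completes the proof of Thm.~\ref{thm:main}.

\subsection{A discussion on earlier arguments}\label{sec:discussion}

\paragraph{Origin of the ingredients}
At a fixed temperature, following $\KL(\pi^*|\pi_t)$ and identifying the limit through an identity like~\eqref{eq:identity} is the classical method of \citet{csiszar1975}. The decrease by the marginal error also appears in \citet[Lem.~2]{altschuler2017}. Lem.~\ref{lem:step} is a form of the one-step inequality behind the mirror descent analyses of \citet{leger2021}, \citet{aubin2022} and \citet{chizat2024}. The selection of the optimal plan of maximal entropy is known for exact entropic solutions \citep{cominetti1994}. \citet{lipinski2026} obtain it for their variant of the algorithm, by an entropy comparison based on the form of the iterates, after invoking Chizat's stability lemma.

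\paragraph{What is simplified}
The proof of \citet{chizat2024} has four stages: an identification of Alg.~\ref{alg:AS} with online mirror descent through optimality conditions; a regret bound under relative smoothness, adapted from \citet{lu2018}; a monotonicity argument, based on concavity, to reach the last iterate; and, when $\alpha_\infty=0$, a stability result for entropic OT, proved with Fenchel duality and the rounding procedure of \citet{altschuler2017}.

Of these, we keep only the one-step inequality, and we retain in it the term $\KL(p^*|p_t)$ that the regret bound discards. We never sum this inequality, and the perturbations are in fact not summable when $\beta_\infty=+\infty$, $\alpha_\infty=0$ and $c$ is not constant. They only need to vanish, because Lem.~\ref{lem:marginal} provides a decrease $\eta$ that does not deteriorate with the temperature. This is why averaging and concavity play no role. Duality and rounding disappear because~\eqref{eq:identity} compares $\pi^*$ with a limit point that has exactly the same marginals, so no marginal ever needs to be repaired.

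\section{Conclusion}
Annealed Sinkhorn converges as soon as the schedule and its increments have limits as in~\eqref{eq:schedule}, and one relative entropy is enough to prove it. The argument uses the finiteness of the supports and, since $\eta$ comes from compactness, it gives no rate. For non-asymptotic guarantees under concave schedules, we refer to \citet[Sec.~2.3]{chizat2024}. A quantitative version of Lem.~\ref{lem:marginal} would turn Lem.~\ref{lem:step} into a rate for the plans themselves.

\end{document}
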